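# Exclusion Regions Are Optimal in Short-Hop UWB Networks with Linear Rates: Exact Radius and Capacity in the Dense Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Radunović and Le Boudec proposed, on numerical evidence, that an ultra-wide band (UWB) network should silence a disc of fixed radius around each active receiver, whatever the node positions and routes. We study this proposal in their model, where rate is linear in the signal-to-interference-and-noise ratio. Nodes are static and lie in the plane, with a common power limit $P$, noise $\eta$ and path-loss exponent $\gamma>2$. Let $s=(P/\eta)^{1/\gamma}$.

We prove three results. (1) In every finite network whose links are shorter than a small multiple of $s$, exclusion regions of a fixed radius proportional to $s$ achieve the entire rate region, with no loss. (2) In the limit where links are short and the area is large compared with $s$, a triangular lattice of full-power links maximizes spatial reuse over all schedules and power allocations. Its spacing is explicit, and every asymptotically optimal on-off allocation is locally of this form. (3) For dense Poisson networks with multi-path routing and spread-out traffic, where $s$ is small but well above the node spacing, we determine the leading constant of the jointly optimal throughput. One lattice schedule attains it for every such traffic pattern and node density. The converses in (2) and (3) use the sharp planar Fourier certificates in recent preprints of OpenAI. Result (1) does not.

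## I. INTRODUCTION

### A. Goals

Radunović and Le Boudec [17] asked how power control, scheduling and routing should be organized when the rate of a link is proportional to its signal-to-interference-and-noise ratio (SINR). They proved that it suffices to transmit at full power or not at all. Their main design proposal was that medium access (MAC) should keep a silent *exclusion region* around each receiver, of a size independent of the topology and the routes. They supported it by solving small rings and by comparing four scheduling heuristics on networks of up to 50 nodes.

Our goal is to compare this architecture with *all* schedules and power allocations, and to do so without losing a constant factor.

### B. Problem Formulation

We consider three questions.

- **Does a fixed exclusion radius cost anything?** A link can adapt its rate to any interference, so nothing in the model forces active links apart.
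- **Which radius is best?** Rate is convex in interference, so an irregular pattern could outperform a regular one with the same mean interference.
- **Can the MAC layer be designed separately from routing?** If so, what throughput results?

### C. Our Findings

All findings assume linear rates, static nodes in the plane, a common power limit and $\gamma>2$.

*1) Exclusion Is Exactly Optimal for Short Links:* There are constants $\epsilon_0,r_0>0$, depending only on $\gamma$, such that exclusion radius $r_0s$ achieves the whole rate region of any network with links no longer than $\epsilon_0s$ (Theorem 1). This covers any routing over those links and any increasing utility, including proportional fairness. Some bound on link lengths is necessary. It can be dropped, at a vanishing loss, when the nodes densely fill a square (Corollary 1).

*2) The Optimal Radius and Pattern:* Put

$$
\zeta=\sum_{(i,j)\in\mathbb Z^2\setminus\{0\}}(i^2+ij+j^2)^{-\gamma/2},\qquad
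D=\Big(\frac{(\gamma-2)\zeta}{2}\Big)^{1/\gamma},\qquad
\kappa=\frac{\gamma-2}{\gamma}\cdot\frac{2}{\sqrt3\,D^2}. \tag{1}
$$

For short links in a large region, each area $s^2$ supports the equivalent of at most $\kappa+o(1)$ interference-free links. A triangular lattice of spacing $Ds$ attains this bound, and on-off allocations that attain it must be locally triangular (Theorem 2). The heuristic radius of [17, Section VI-B] is smaller by the factor $\zeta^{1/\gamma}$. For $\gamma=4$ we have $D=\zeta^{1/4}\approx1.666$ and $\kappa\approx0.208$.

*3) Separation of MAC and Routing:* Consider a Poisson network of order $n$ nodes in the unit square, in which each node has an $O(1/n)$ share of the demand. Let $s\to0$, with $s\sqrt n$ outgrowing every power of $\log n$. The optimal multi-path throughput is then asymptotic to

$$
\frac{K\,\kappa\,s^{\gamma-2}\,n^{(\gamma-1)/2}}{\mu\;\mathcal C(M)}
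$$

(Theorem 3). Here $K$ is the rate per unit SINR, $\mu$ is the normalized energy per unit distance of a minimum energy route, and $\mathcal C(M)$ is the congestion of the limiting traffic pattern. The MAC layer enters only through $\kappa$.

### D. Organization of This Paper

Section II reviews earlier work, and Section III gives the model. Sections IV, V and VI establish the three findings in turn. Section VII concludes. Theorem 1 is proved in the Appendix.

## II. RELATED WORK

The closest work is [17]. Liu, Cai and Shen [11] derive an exclusion condition under which concurrent transmission improves throughput, and study the region size in dense networks. Cai et al. [2] optimize the size within a distributed protocol. In the threshold SINR model with uniform power, active links can be dispersed at the cost of a constant factor [8]. We know of no earlier proof that a fixed exclusion radius loses nothing.

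Malik and Jacquet [12] find that the triangular pattern has the largest local capacity, a different metric, among the access schemes they compare. Negi and Rajeswaran [14] and Zhang and Hou [18] obtain the exponent $(\gamma-1)/2$ for UWB throughput in the limit where interference is negligible. Ganti and Haenggi [7] show that normalized transport capacity has a limit in the protocol model. Theorem 3 identifies the constant in a regime where interference limits the throughput.

Section V uses the linear programming method of Cohn and Kumar [4], with the planar auxiliary functions constructed in [15], [16]. Energy minimality of the lattice does not directly give our bound, because Jensen's inequality goes the wrong way. We instead apply the method to points weighted by their rates. Linear programming bounds for weighted points appear in [1]. Lemma 1 is a geometric analogue of the link between the Caro–Wei sum $\sum_v1/(1+\deg v)$ of a graph and the Motzkin–Straus quadratic program [13]. The passage from Gaussian energies to packings in our rigidity proof is related to [6].

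Section VI uses the first-passage estimates of Howard and Newman [9]. The density-weighted limit metric appears in [10], and continuum models of congested routing are studied in [3].

## III. ASSUMPTIONS AND MODELING

### A. Notations

- A network is a finite set of distinct nodes in $\mathbb R^2$ with a set of allowed links.
- Link $l$ has sender $u_l$, receiver $v_l$, midpoint $m_l$ and length $d_l$. It *lies in* a set if $m_l$ does.
- $B(z,r)$ is the disc of radius $r$ about $z$.
- $C$ and $c$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $\gamma$.

### B. Physical Network Model

In a *slot*, link $l$ transmits with power $p_lP$, where $0\le p_l\le1$. It is *active* if $p_l>0$. No two active links share a node. For active links put

$$
a_{kl}=\Big(\frac{s}{|u_k-v_l|}\Big)^\gamma,\qquad
N_l=1+\sum_{k\ne l}p_ka_{kl},\qquad
y_l=\frac{p_l}{N_l},
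$$

and put $y_l=0$ for the others. As in [17], the rate is $K$ times the SINR:

$$
x_l=K(s/d_l)^\gamma\,y_l. \tag{2}
$$

We call $y_l$ the *airtime* of $l$. It is the fraction of its interference-free rate that the link obtains. An orthogonality factor can be absorbed into $\eta$.

### C. MAC Layer and Routing

A schedule is a convex combination of slots. A nonnegative vector of airtimes or link rates is *feasible* if it is dominated by the average over some schedule. Flow rates are feasible if they can be routed, possibly over several paths, within feasible link rates.

A slot is *on-off* if every $p_l\in\{0,1\}$. It has *exclusion radius* $r$ if $|u_k-v_l|>r$ for all distinct active $k,l$.

The *energy* of a route is the sum of $d_l^\gamma$ over its hops. A minimum energy route (MER) minimizes it between given endpoints.

In the proofs of Sections IV and V and in the Appendix, we choose units so that $s=1$.

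## IV. MATHEMATICAL ANALYSIS OF ARBITRARY NETWORKS

### A. Optimality of Exclusion Regions

**Theorem 1:** For every $\gamma>2$ there are constants $0<\epsilon_0\le r_0<1/2$ such that the following holds in every network whose links have length at most $\epsilon_0s$.

(a) For any weights $w_l>0$, every on-off slot that maximizes $\sum_lw_ly_l$ has exclusion radius $r_0s$.

(b) Every feasible vector of link rates is feasible using only on-off slots with exclusion radius $r_0s$.

The proof is in the Appendix.

A bound on link lengths cannot be omitted. Place two equally directed links of length $L$ on a line, with a gap $r$ from $v_1$ to $u_2$. Time sharing gives $y_1+y_2\le1$. Simultaneous transmission gives $y_1+y_2>1$ whenever $a_{12}a_{21}<1$, that is, whenever $r(2L+r)>s^2$. So any fixed radius causes a loss for some $L$.

### B. Long Links

In a dense network, long links bring little benefit.

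**Corollary 1:** Let the nodes lie in a square $\Omega$, every point of which is within $\delta s$ of a node, where $\delta\le\epsilon_0/3$. Allow all links. If flow rates $\mathbf f$ are feasible, then $\mathbf f/(1+C\delta^{\gamma-1})$ is feasible using links of length at most $\epsilon_0s$ and on-off slots with exclusion radius $r_0s$.

*Proof:* Call a link long if $d_l>\epsilon_0$. Consider a group of active long links, of length at least $cR$, whose senders lie in one disc of radius $R$. Within the group $|u_k-v_l|\le Cd_l$, and also $1\ge\epsilon_0^\gamma d_l^{-\gamma}$. Hence $N_l\ge c\,d_l^{-\gamma}\sum_kp_k$, with the sum over the group, and the rates of the group add up to at most $CK$. If instead the receivers lie in the disc, then $|u_k-v_l|\le Cd_k$. This gives $N_l\ge c\sum_kp_kd_k^{-\gamma}$ and the same conclusion. Both bounds pass to schedules by averaging.

Now reroute the traffic of each long link along the segments $[u_l,Z]$ and $[Z,v_l]$, where $Z$ is uniform on $\Omega\cap B(u_l,d_l)$. This set has area at least $cd_l^2$. Follow the segments with hops of length at most $3\delta$.

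Fix a unit square with center $z$. For $e\in\{u_l,v_l\}$, the segment $[e,Z]$ meets $B(z,1)$ with probability at most $C/(1+|z-e|)$. The probability is zero unless $1+|z-e|\le Cd_l$. Group the links by the dyadic size $2^j$ of $1+|z-e|$. By the first paragraph, the rerouted traffic meeting $B(z,1)$ is at most $\sum_{j\ge0}CK2^{-j}\le CK$. Each route has $O(1/\delta)$ hops in the square, so by (2) this traffic needs airtime at most $C\delta^{\gamma-1}$ there.

Color the unit squares periodically with 16 colors, so that squares of one color are at least 3 apart. If at most one short link is active in each square of one color, each gets airtime at least $c$. The rerouted traffic can therefore be served in time $C\delta^{\gamma-1}$. By Theorem 1, the original traffic on short links can be served in time 1. $\square$

### C. A Quadratic Inequality

The converses in Sections V and VI rest on the following lemma, stated for $s=1$.

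**Lemma 1:** In any slot, let $F$ be a set of active links of length at most $\epsilon$, and let $T=\sum_{l\in F}y_l$. Then

$$
T\ \ge\ \sum_{l\in F}y_l^2+\sum_{k,l\in F,\ k\ne l}y_ky_l\,\big(|m_k-m_l|^2+\epsilon^2\big)^{-\gamma/2}. \tag{3}
$$

In particular, if $F$ lies in a square of side $\epsilon$, then $T\le\max\{1,(3\epsilon^2)^{\gamma/2}\}$.

*Proof:* We have

$$
y_l=\frac{y_l^2N_l}{p_l}\ge y_l^2+\sum_{k\in F\setminus\{l\}}a_{kl}\,y_l^2\,\frac{p_k}{p_l}.
$$

Sum over $l$. The terms for $(k,l)$ and $(l,k)$ add up to at least $2y_ky_l\sqrt{a_{kl}a_{lk}}$. By the parallelogram law,

$$
|u_k-v_l|\,|v_k-u_l|\le\tfrac12\big(|u_k-v_l|^2+|v_k-u_l|^2\big)\le|m_k-m_l|^2+\epsilon^2 .
$$

This gives (3). In a square of side $\epsilon$, the right side of (3) is at least $T^2\min\{1,(3\epsilon^2)^{-\gamma/2}\}$. $\square$

## V. THE OPTIMAL EXCLUSION RADIUS

**Theorem 2:** Let $\gamma>2$, and let $D$ and $\kappa$ be given by (1).

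(a) Let $R\ge1$ and $\epsilon\le1$. In any slot, the links of length at most $\epsilon s$ lying in a square of side $Rs$ have total airtime

$$
T\le\kappa R^2\Big(1+C\big(\epsilon^2+R^{-1/2}+R^{1-\gamma/2}\big)\Big).
$$

(b) Let $\epsilon<D/4$, and tile the plane with square cells of side $\epsilon s$. Any airtime vector on links of length at most $\epsilon s$ whose sum in each cell is at most $(1-4\epsilon/D)^\gamma\kappa\epsilon^2$ is feasible. On-off slots with exclusion radius $(D-4\epsilon)s$ suffice.

(c) Consider a sequence of on-off slots whose active links are all as in (a), with $R\to\infty$, $\epsilon\to0$ and $T/R^2\to\kappa$. Fix $0<\theta\le1/100$, and measure distances between midpoints. Call an active link *isolated* if no other is within $(1-\theta)Ds$. Then all but $o(T)$ of the airtime belongs to isolated links that have exactly six other isolated links within $(1+\theta)Ds$.

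Let $\Lambda$ be the triangular lattice with minimal distance $D$, and let $\lambda=2/(\sqrt3D^2)$ be its density. By (1),

$$
\sum_{z\in\Lambda\setminus\{0\}}|z|^{-\gamma}=\frac{2}{\gamma-2},\qquad \frac\lambda\kappa=\frac{\gamma}{\gamma-2}. \tag{4}
$$

### A. The Lattice Schedule

*Proof of Theorem 2(b):* Translate $\Lambda$ uniformly at random. A cell contains a lattice point with probability $\lambda\epsilon^2$. When it does, activate one of its links, chosen with probability proportional to the requested airtime.

Both ends of an active link are less than $2\epsilon$ from its lattice point. So the distance from the sender at lattice point $z$ to the receiver at $z'\ne z$ exceeds $|z-z'|-4\epsilon\ge(1-4\epsilon/D)|z-z'|$. By (4), each active link has airtime at least $(1-4\epsilon/D)^\gamma\kappa/\lambda$. Taking expectations proves the claim. $\square$

### B. The Upper Bound

We use the following result, rescaled from covolume one. Write $\hat\varphi(\xi)=\int\varphi(z)e^{-2\pi iz\cdot\xi}dz$, and let $\Lambda^*$ be the dual lattice.

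**Theorem A** (OpenAI [15, Section 1.2], [16]): For every $t>0$ there is a real radial Schwartz function $\varphi$ on $\mathbb R^2$ such that

- $\varphi(z)\le e^{-t|z|^2}$ everywhere, with equality on $\Lambda\setminus\{0\}$;
- $\hat\varphi\ge0$ everywhere, with equality on $\Lambda^*\setminus\{0\}$.

Both sources are preprints. Their authors report a Lean formalization of this statement.

Define

$$
\Theta(t)=\sum_{z\in\Lambda\setminus\{0\}}e^{-t|z|^2},\qquad \Psi(t)=t\sum_{z\in\Lambda}|z|^2e^{-t|z|^2}.
$$

Given finitely many points $m_l$, weights $y_l\ge0$ and a period $L$, put

$$
\tau=\frac1{L^2}\sum_ly_l,\qquad \chi=\frac1{L^2}\sum_ly_l^2,\qquad
\nu=\frac1{L^2}{\sum_{k,l,\ j\in\mathbb Z^2}}'\,y_ky_l\,\delta_{|m_k-m_l+Lj|}.
$$

The prime omits the terms with both $k=l$ and $j=0$.

**Lemma 2:** For all $t>0$ we have $\Psi(t)\ge\Theta(t)$ and

$$
\Delta(t):=\int e^{-tr^2}d\nu(r)+\big(\Psi(t)-\Theta(t)\big)\chi-\Psi(t)\frac{\tau^2}{\lambda}\ \ge\ 0 .
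$$

*Proof:* Take $\varphi$ from Theorem A. Poisson summation gives

$$
\sum_{z\in\Lambda}\varphi(rz)=\lambda r^{-2}\sum_{\xi\in\Lambda^*}\hat\varphi(\xi/r).
$$

The nonnegative functions $e^{-t|z|^2}-\varphi(z)$ and $\hat\varphi$ have zero gradient at their zeros. Evaluating the identity and its derivative at $r=1$ therefore gives $\lambda\hat\varphi(0)=\Psi$ and $\varphi(0)=\Psi-\Theta$. (Such evaluations are known in dimensions 8 and 24 [5].) Also $\varphi(0)=\int\hat\varphi\ge0$.

A second Poisson summation gives

$$
\sum_{k,l,j}y_ky_l\,\varphi(m_k-m_l+Lj)=\frac1{L^2}\sum_{\xi\in L^{-1}\mathbb Z^2}\hat\varphi(\xi)\Big|\sum_ly_le^{2\pi i\xi\cdot m_l}\Big|^2\ge L^2\hat\varphi(0)\tau^2 .
$$

Bound $\varphi$ by the Gaussian in the terms that appear in $\nu$, and divide by $L^2$. $\square$

*Proof of Theorem 2(a):* Apply Lemma 2 to the midpoints and airtimes, with $L=R+\sqrt R$. Let

$$
k_\epsilon(t)=e^{-t\epsilon^2}t^{\gamma/2-1}/\Gamma(\gamma/2),\qquad\text{so that}\qquad\int_0^\infty e^{-tr^2}k_\epsilon(t)\,dt=(r^2+\epsilon^2)^{-\gamma/2}.
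$$

By (4),

$$
\int(\Psi-\Theta)k_\epsilon\le\int(\Psi-\Theta)k_0=\Big(\frac\gamma2-1\Big)\frac2{\gamma-2}=1 . \tag{5}
$$

This is where the value of $D$ matters: the constant in (5) equals the coefficient of $\sum y_l^2$ in (3). Similarly,

$$
\int\Psi k_\epsilon=\frac\gamma2\sum_{z\in\Lambda\setminus\{0\}}\frac{|z|^2}{(|z|^2+\epsilon^2)^{1+\gamma/2}}\ge\frac\lambda\kappa\Big(1+\frac{\epsilon^2}{D^2}\Big)^{-1-\gamma/2}.
$$

By Lemma 1, every unit square holds airtime at most $C$. Distinct periodic copies of the square are at least $\sqrt R$ apart. So the terms with $j\ne0$ contribute at most $C\tau R^{1-\gamma/2}$ to $\int(r^2+\epsilon^2)^{-\gamma/2}d\nu$. By (3), the terms with $j=0$ contribute at most $\tau-\chi$. Hence

$$
0\le\int\Delta\,k_\epsilon\le\tau\big(1+CR^{1-\gamma/2}\big)-\Big(1+\frac{\epsilon^2}{D^2}\Big)^{-1-\gamma/2}\frac{\tau^2}{\kappa}. \tag{6}
$$

Since $T=\tau L^2$, the claim follows. $\square$

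### C. Structure of Optimal Slots

*Proof of Theorem 2(c):* We have $\tau\to\kappa$ and $\chi\le\tau$, and Lemma 1 gives $\nu[0,r]\le C(1+r^2)$. It suffices to treat subsequences along which $\chi\to\chi_\infty$ and $\nu\to\nu_\infty$ vaguely on $[0,\infty)$.

Along such a subsequence $\Delta$ converges pointwise to a continuous nonnegative function. This function is zero, by (6) and Fatou's lemma. Thus

$$
\int e^{-tr^2}d\nu_\infty=\chi_\infty\Theta(t)+(\kappa^2/\lambda-\chi_\infty)\Psi(t).
$$

Multiply by $e^{tD^2}$ and let $t\to\infty$. The right side becomes $6\chi_\infty+6tD^2(\kappa^2/\lambda-\chi_\infty)+o(1)$. As this is $O(t)$, we get $\nu_\infty[0,D)=0$. The left side is then bounded, so $\chi_\infty=\kappa^2/\lambda$. Uniqueness of Laplace transforms and (4) now give

$$
\nu_\infty=\chi_\infty\sum_{z\in\Lambda\setminus\{0\}}\delta_{|z|},\qquad\int r^{-\gamma}d\nu_\infty=\kappa-\chi_\infty .
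$$

Next we show that, for any sets $E$ of active links,

$$
\sum_Ey_l^2=o(L^2)\quad\Longrightarrow\quad\sum_Ey_l=o(L^2). \tag{7}
$$

Cover the region with $O(L^2)$ squares $Q$ of diameter $D/2$. Then

$$
\sum_Q\Big(\sum_{E\cap Q}y_l\Big)^2\le\sum_Ey_l^2+L^2\nu[0,D/2]=o(L^2),
$$

and (7) follows by Cauchy–Schwarz.

In an on-off slot, $L^{-2}\sum_{k\ne l}a_{kl}y_l^2=\tau-\chi$, which tends to $\int r^{-\gamma}d\nu_\infty$. By the pairing in Lemma 1 and vague convergence, the pairs farther apart than $(1-\theta)D$ already contribute this much in the limit. The remaining pairs thus contribute $o(1)$, and they have $a_{kl}\ge c$. So the non-isolated links have $\sum y_l^2=o(L^2)$. By (7), their airtime is $o(L^2)$.

For isolated $l$, let $n_l$ count the other isolated links within $(1+\theta)D$. We have $n_l\le6$. Otherwise two of them would subtend an angle of at most $2\pi/7$ at $m_l$, and their squared distance would be at most

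$$
\big(4\theta^2+4(1+\theta)^2\sin^2(\pi/7)\big)D^2<(1-\theta)^2D^2 .
$$

Finally, $\nu[0,(1+\theta)D]\to6\chi_\infty$. Pairs involving a non-isolated link contribute $o(1)$, since each unit square holds bounded airtime. Using $2y_ky_l\le y_k^2+y_l^2$, we obtain

$$
\liminf\ L^{-2}\sum_{l\text{ isolated}}n_ly_l^2\ge6\chi_\infty .
$$

So the isolated links with $n_l<6$ have $\sum y_l^2=o(L^2)$, and (7) completes the proof. $\square$

## VI. RANDOM NETWORKS IN A PLANE

### A. The Capacity Theorem

Let the nodes form a Poisson process of intensity $n\rho$ on $\Omega=[0,1]^2$, where $\rho$ is positive and continuous. All links are allowed. We assume

$$
s=s_n\to0,\qquad s\sqrt n/(\log n)^k\to\infty\ \text{ for every }k. \tag{8}
$$

We write w.h.p. for "with probability tending to one".

The traffic pattern is a probability measure $M_n$ on ordered pairs of nodes, and may depend on the nodes. We assume that w.h.p. each node is a source or destination of mass at most $C_0/n$. We also assume that $M_n$ converges weakly, in probability, to a deterministic measure $M$ that is not concentrated on the diagonal. Random pairing and mirror-image traffic of this kind are examples. Let $F_n$ be the largest $F$ for which the flow rates $FM_n$ are feasible.

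Put $\alpha=(\gamma-1)/2$. For continuous $w\ge0$, let $\operatorname{dist}_w(z,z')$ be the infimum of the line integral of $w\rho^{-\alpha}$ over polygonal curves from $z$ to $z'$ in $\Omega$. Define the *congestion*

$$
\mathcal C(M)=\sup_{w>0\text{ continuous}}\ \frac{\int\operatorname{dist}_w\,dM}{\int_\Omega w}.
$$

Taking $w=1$ shows that $\mathcal C(M)>0$. The marginals of $M$ have bounded densities, so joining each pair through a uniform random point shows that $\mathcal C(M)<\infty$.

We need the following consequence of the deviation bounds in [9, Section 2].

**Theorem B** (Howard and Newman): In a planar Poisson process of unit intensity, let $E_r$ be the least energy of a path between the points nearest to $(0,0)$ and to $(r,0)$. There is $\mu=\mu(\gamma)\in(0,\infty)$ such that, for every $\theta>0$,

$$
\Pr\big(|E_r-\mu r|>\theta r\big)\le C\exp(-r^c),
$$

where $C,c>0$ depend on $\gamma$ and $\theta$.

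**Theorem 3:** Under the assumptions of this subsection,

$$
\frac{F_n}{\Phi_n}\to\frac1{\mathcal C(M)}\ \text{ in probability},\qquad\text{where }\ \Phi_n=\frac{K\kappa\,s^{\gamma-2}n^\alpha}{\mu}.
$$

The limit is attained by the lattice schedule of Theorem 2(b), with exclusion radius $(1-o(1))Ds$. The routes can be taken to be concatenations of MERs, except within $o(s)$ of their ends.

In this section, constants may also depend on $\rho$ and $C_0$.

### B. Minimum Energy Routes

We use three scales,

$$
\ell=n^{-1/2}\log n,\qquad b=n^{-1/2}(s\sqrt n)^{1/3},\qquad h\sim n^{-1/2}(s\sqrt n)^{2/3},
$$

with $1/h$ an integer. Thus $\ell\ll b\ll h\ll s$. Divide $\Omega$ into cells of side $h$, and put $e(z)=\mu(n\rho(z))^{-\alpha}$.

**Lemma 3:** Fix $0<\theta<1/10$. The following hold w.h.p.

(i) Every point of $\Omega$ is within $\ell$ of a node, and every cell has at most $Cnh^2$ nodes.

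(ii) Every route from a node $z$ to a node $z'$ that stays in $B(z,5b)$, with $|z-z'|\ge b/2$, has energy at least $(1-\theta)e(z)|z-z'|$.

(iii) If nodes $z,z'$ satisfy $B(z,5b)\subset\Omega$ and $b/2\le|z-z'|\le2b$, their MER has energy at most $(1+\theta)e(z)|z-z'|$. It stays in $B(z,5b)$, and its hops are shorter than $b$.

*Proof:* Part (i) follows from Poisson tail bounds and a union bound.

Take a fine finite grid of levels $t>0$ that covers the range of $\rho$. Couple the nodes monotonically with homogeneous Poisson processes $\Pi_t$ of intensity $nt$ on $\mathbb R^2$. W.h.p. each $\Pi_t$ has a point within $\ell$ of every point of $\Omega$.

Apply Theorem B, with a tolerance much smaller than $\theta$, to all pairs at distance at least $b/5$ in a grid of mesh $n^{-3}$ on $[-1,2]^2$. By (8), the total failure probability tends to zero. W.h.p. the points of $\Pi_t$ near this square are $n^{-2}$-separated, so each point in the square is the nearest one to some grid point. The estimate therefore holds for all pairs in $\Pi_t\cap[-1,2]^2$ at distance at least $b/4$.

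Choose levels $t_-\le\rho\le t_+$ on $B(z,5b)\cap\Omega$, both close to $\rho(z)$. The nodes in this disc belong to $\Pi_{t_+}$, which gives (ii).

For (iii), join points of $\Pi_{t_-}$ within $\ell$ of $z$ and $z'$ by a least-energy path in $\Pi_{t_-}$. Its energy is $O(bn^{-\alpha})=o(b^\gamma)$, so its hops are $o(b)$. It cannot leave $B(z,4b)$, because the part up to its first exit would cost more than the whole path. It therefore consists of nodes. Attaching $z$ and $z'$ costs at most $2\ell^\gamma=o(bn^{-\alpha})$, which proves the energy bound. The same exit argument, now using (ii), applies to the MER itself. $\square$

### C. The Upper Bound

Fix a continuous $w>0$, and put $A=2\max_\Omega w\rho^{-\alpha}$. Give link $l$ the price

$$
\begin{cases}w(m_l)\,d_l^\gamma&\text{if }d_l\le h,\\ A\mu n^{-\alpha}d_l&\text{if }d_l>h.\end{cases}
$$

We first bound the total price of any feasible link rates $x_l$. By (2), $x_ld_l^\gamma=Ks^\gamma y_l$. Apply Theorem 2(a) to a tiling of $\Omega$ by squares of side about $\sqrt s$. This gives

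$$
\sum_{d_l\le h}x_l\,w(m_l)d_l^\gamma\le(1+o(1))\,\mu n^{-\alpha}\Phi_n\int w .
$$

By Lemma 1, the links with length in $(d,2d]$ have total airtime at most $Cd^{-2}(1+(d/s)^\gamma)$. Summing over $d=h,2h,4h,\dots$ gives

$$
\sum_{d_l>h}x_ld_l\le CKs^\gamma h^{-1-\gamma}\le C\Phi_n(s\sqrt n)^{(4-2\gamma)/3}=o(\Phi_n).
$$

Next we bound the price of any route from below. Cut the route into blocks, each running from a node $z$ to the first later node $z'$ with $|z-z'|\ge b$. Each complete block has price at least $(1-2\theta)\mu n^{-\alpha}\operatorname{dist}_w(z,z')$, as two cases show.

- If its last hop is at most $4b$, the block stays in $B(z,5b)$ and all its hops are at most $h$. Lemma 3(ii) and uniform continuity give the bound.
- If its last hop has length $d>4b$, that hop alone has price at least $A\mu n^{-\alpha}d$, because $b^{\gamma-1}\gg n^{-\alpha}$. Also $\operatorname{dist}_w(z,z')\le A(d+b)/2\le Ad$.

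The final incomplete block has displacement less than $b$. Comparing the two bounds on the price gives

$$
(1-2\theta)\,F_n\Big(\int\operatorname{dist}_w\,dM_n-Ab\Big)\le(1+o(1))\,\Phi_n\int w .
$$

Since $\theta$ and $w$ are arbitrary, the upper bound of Theorem 3 follows.

### D. The Lower Bound

We claim that, for every $\mathcal C'>\mathcal C(M)$, w.h.p. there is a multi-path routing of $M_n$ whose link loads $x_l$ satisfy

$$
\sum_{l\text{ in }Q}x_ld_l^\gamma\le\mathcal C'\mu n^{-\alpha}h^2\quad\text{for every cell }Q, \tag{9}
$$

using routes of the kind stated in Theorem 3 and hops of length at most $h$. By (2) and Theorem 2(b) with $\epsilon=h/s$, throughput $(1-o(1))\Phi_n/\mathcal C'$ is then feasible, which is the required bound.

The cell loads of such routings form a convex set. By the separating hyperplane theorem, it suffices to consider each $w\ge0$ that is constant on cells with $\int w=1$. For each such $w$ we must find a routing with

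$$
\sum_lw(m_l)x_ld_l^\gamma<\mathcal C'\mu n^{-\alpha}. \tag{10}
$$

All estimates below are uniform in $w$.

*Smoothing the weights.* Let $Q^+$ be the cell $Q$ enlarged by $30b$ on each side, and put $w^+=\sum_Qw|_Q\,\mathbf 1_{Q^+}$. Then $\int w^+=1+o(1)$, and $w^+(z)\ge w(z')$ whenever $|z-z'|\le30b$.

Fix a small $\delta>0$. Let $Z$ be uniform on $[1/4,3/4]^2$, and put

$$
\psi_t(z)=(1-t)z+tZ,\qquad \bar w(z)=\mathbb E\,w^+(\psi_\delta(z)).
$$

The function $\bar w$ is continuous and at most $C\delta^{-2}$, and $\int_\Omega\bar w\le(1-\delta)^{-2}+o(1)$. The functions $\operatorname{dist}_{\bar w}$ are therefore uniformly bounded and uniformly Lipschitz. Weak convergence is uniform on such a class, so

$$
\int\operatorname{dist}_{\bar w}\,dM_n\le(1-\delta)^{-2}\,\mathcal C(M)+o(1). \tag{11}
$$

*Choosing the routes.* For each source–destination pair $(z,z')$, take a polygonal curve $\Gamma$ that attains $\operatorname{dist}_{\bar w}(z,z')$ to within $\delta$. Go straight from $z$ to $\psi_\delta(z)$, follow $\psi_\delta(\Gamma)$, and go straight to $z'$. Cut this curve each time it first reaches distance $b$ from the previous cut, and replace the cut points by their nearest nodes.

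Call a piece *regular* if it is complete and starts at least $6b$ from $\partial\Omega$. On regular pieces use the MER. By Lemma 3(iii), its cost $\sum w(m_l)d_l^\gamma$ is at most $1+2\theta$ times the line integral of $w^+e$ over the piece.

The point $\psi_t(z)$ is at least $t/4$ from $\partial\Omega$. So there are only $O(1)$ other pieces, all starting within $26b$ of $z$ or $z'$. Follow their chords with hops of length at most $3\ell$. This costs at most $Cb\,\ell^{\gamma-1}(w^+(z)+w^+(z'))$.

*Adding the costs.* For $t\le\delta$, the set $\psi_t^{-1}(Q^+)$ meets $O(1)$ cells. Lemma 3(i) and the bound $C_0/n$ then show that $w^+\circ\psi_t$ has integral at most $C$ against either marginal of $M_n$.

Average over $Z$ and $M_n$, and measure cost in units of $\mu n^{-\alpha}$. There are three contributions.

- The irregular pieces cost at most $Cb(\log n)^{\gamma-1}=o(1)$.
- The two straight segments cost at most $C\delta$.
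- The curves $\psi_\delta(\Gamma)$ cost at most $(1+2\theta)(1+\eta_\delta)\big(\int\operatorname{dist}_{\bar w}dM_n+\delta\big)$. Here $\eta_\delta\to0$ as $\delta\to0$, by continuity of $\rho$.

By (11), the total is less than $\mathcal C'$ when $\theta$ and $\delta$ are small and $n$ is large. This proves (10), hence (9) and Theorem 3. $\square$

## VII. CONCLUSIONS AND FUTURE WORK

For short links and a common power limit, the exclusion regions proposed in [17] are exactly optimal, for any placement of the nodes. In the dense limit the optimal radius is $((\gamma-2)\zeta P/2\eta)^{1/\gamma}$. In the random networks of Section VI, the same radius serves every node density and traffic pattern considered. Routing there minimizes energy locally and balances load globally. We do not claim that end-to-end MERs are optimal.

The results depend on the linear rate law, which we apply, as in the model of [17], also to hops shorter than $s$. They do not cover logarithmic rates, unequal power limits or mobility. The constants in Theorem 1 are not optimized. Finding their best values, and a distributed protocol that approaches $\kappa$, remain open.

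## APPENDIX

We prove Theorem 1. Notation introduced here is local to the Appendix.

Part (b) follows from part (a). The sum $\sum w_ly_l$ is convex in each $p_l$ separately, so its maximum over all slots is attained at an on-off slot, as observed in [17]. The two regions in (b) are downward closed, compact and convex. By (a), they have the same support function at all positive weights, so they coincide.

For (a), let $0<\sigma<1$ and $0<\iota\le1/2$, and let all links have length at most $\iota\sigma$. Suppose that the active set $S$ of a maximizing slot contains two senders at distance at most $\sigma$. We show that, for a suitable $\iota=\iota(\gamma)$, this forces $\sigma\ge c(\gamma)$. Any smaller $\sigma$ then proves (a), with $\epsilon_0=\iota\sigma$ and $r_0=\sigma/2$.

Below, indices range over $S$, sums over $k$ omit $k=l$, and constants do not depend on $\sigma$ or $\iota$. The difficulty is that interference among crowded links can be very asymmetric. A minimum principle will reduce the problem to a separated set of links, where interference is almost symmetric.

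### A. The Optimality Condition

Put $q_{lk}=a_{kl}/N_l\in(0,1)$. Switching off link $k$ cannot increase the objective, so

$$
w_ky_k\ge\sum_{l\ne k}w_ly_l\frac{q_{lk}}{1-q_{lk}}\ge\sum_{l\ne k}w_ly_l\,q_{lk}(1+q_{lk}).
$$

Hence the irreducible matrix with off-diagonal entries $q_{lk}(1+q_{lk})$ and zero diagonal has spectral radius at most 1. Its right Perron vector $\psi>0$ satisfies

$$
\sum_kq_{lk}(1+q_{lk})\frac{\psi_k}{\psi_l}\le1\quad\text{for all }l. \tag{12}
$$

### B. The Area Occupied by a Link

Define

$$
\varrho_{kl}=\sigma+|u_k-u_l|,\qquad H_l=\sum_k\varrho_{kl}^{-\gamma}\le N_l,\qquad r_l=\max\{\sigma,H_l^{-1/\gamma}\},
$$

$$
\omega_l=\frac{r_l^{2-\gamma}}{H_l}=\min\Big\{H_l^{-2/\gamma},\frac{\sigma^{2-\gamma}}{H_l}\Big\},\qquad W_l=\sigma^2+\omega_l,\qquad\tau_l=\frac{\omega_l}{W_l}.
$$

Note that $r_l^2\le W_l\le2r_l^2$.

**Lemma 4:** (i) For every $R$, we have $\sum_{k:\,\varrho_{kl}\le R}\omega_k\le CR^2$.

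(ii) If $J\ge1$ and $\varrho_{kl}\le Jr_l$, then $\omega_k\le J^\gamma\omega_l$.

*Proof:* (i) We may assume $R\ge\sigma$. Let $\delta_k\le R$ be the distance from $u_k$ to the nearest other sender.

If $\delta_k>\sigma$, then $\omega_k\le(2\delta_k)^2$. The open discs $B(u_k,\delta_k/2)$ are disjoint and lie in $B(u_l,2R)$, so these links contribute at most $CR^2$.

For the remaining links, use $O(R^2/\sigma^2)$ squares of diameter $\sigma$. If a square contains $j\ge1$ of their senders, each has $H_k\ge\max\{1,j-1\}(2\sigma)^{-\gamma}$. Their $\omega_k$ therefore add up to at most $2^{\gamma+1}\sigma^2$.

(ii) If $r_l>\sigma$, then $\omega_k\le\varrho_{kl}^2\le J^2r_l^2=J^2\omega_l$. If $r_l=\sigma$, then $\varrho_{jk}\le J\varrho_{jl}$ for all $j\ne k,l$. So $H_k\ge J^{-\gamma}H_l$, and $\omega_k\le\sigma^{2-\gamma}/H_k\le J^\gamma\omega_l$. $\square$

The next lemma converts the quadratic term in (12) into a gain $V_l$ at every link.

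**Lemma 5:** There are numbers $g_l>0$, $V_l>0$ and $0\le c_{lk}\le a_{kl}$ such that, for all $l$,

$$
V_l\ge c\min\{\sigma^{-\gamma},H_l\},\qquad\sum_k(a_{kl}-c_{lk})\le\frac{V_l}{32}, \tag{13}
$$

$$
\sum_kc_{lk}\Big(\frac{g_k}{g_l}-1\Big)\le1-\frac{15}{32}V_l. \tag{14}
$$

*Proof:* Let $\beta\in(0,1)$ be chosen below. Put

$$
g_l=\psi_lW_l^\beta,\qquad V_l=\beta\tau_lN_l,\qquad \xi_{lk}=\omega_k/W_l .
$$

Set $e_{lk}=0$ if $q_{lk}\ge2\beta\xi_{lk}$, and $e_{lk}=\min\{1,\beta\xi_{lk}\}$ otherwise. Let $c_{lk}=a_{kl}(1-e_{lk})$.

First, $V_l\ge\beta\omega_lH_l/(2r_l^2)=\beta r_l^{-\gamma}/2$. This is the first part of (13).

For the second part, take $J\ge2$. If $\varrho_{kl}>Jr_l$, then $|u_k-u_l|>\sigma$, so $a_{kl}\le4^\gamma\varrho_{kl}^{-\gamma}$. Summing Lemma 4(i) over dyadic annuli gives

$$
\sum_{\varrho_{kl}>Jr_l}q_{lk}e_{lk}\le\frac{C\beta(Jr_l)^{2-\gamma}}{H_lW_l}=C\beta J^{2-\gamma}\tau_l .
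$$

For the other $k$ we use $q_{lk}e_{lk}\le2\beta^2\xi_{lk}^2$. By Lemma 4, each of these $\xi_{lk}$ is at most $J^\gamma\tau_l$, and their sum is at most $CJ^2$. Hence

$$
\sum_kq_{lk}e_{lk}\le C\beta\tau_l\big(J^{2-\gamma}+\beta J^{\gamma+2}\big).
$$

Choose $J$ large and then $\beta$ small, both depending only on $\gamma$, so that this is at most $\beta\tau_l/32$. Multiplying by $N_l$ completes (13).

For (14), note that $W_k/W_l=1-\tau_l+\xi_{lk}$. Convexity of $x^{-\beta}$ gives

$$
(W_k/W_l)^{-\beta}\ge1+\beta\tau_l-\beta\xi_{lk}\ge(1+\beta\tau_l)(1-\beta\xi_{lk}).
$$

If $q_{lk}\ge2\beta\xi_{lk}$, then $(1+q_{lk})(1-\beta\xi_{lk})\ge(1+q_{lk})(1-q_{lk}/2)\ge1$. So in all cases

$$
(1+q_{lk})(W_k/W_l)^{-\beta}\ge(1+\beta\tau_l)(1-e_{lk}).
$$

Substituting in (12) yields

$$
\sum_kc_{lk}\frac{g_k}{g_l}\le\frac{N_l}{1+\beta\tau_l}\le N_l-\frac{V_l}2 .
$$

By (13), $N_l\le1+\sum_kc_{lk}+V_l/32$, and (14) follows. $\square$

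### C. Reduction to a Separated Set

Call a link *crowded* if another sender is within $\sigma$ of its sender. Let $l_0$ minimize $g$ over the crowded links, and put

$$
U=\{l_0\}\cup\{l:g_l<g_{l_0}\}.
$$

The only crowded link in $U$ is $l_0$, so the senders of $U$ are pairwise more than $\sigma$ apart. For $l\in U$ and $k\notin U$ we have $g_k\ge g_l$. Therefore (14) remains true for $l\in U$ when the sum is restricted to $k\in U$.

For distinct $k,l\in U$, put $b_{kl}=|u_k-u_l|^{-\gamma}$. Separation and (13) give

$$
\sum_{k\in U}b_{kl}\le C\min\{\sigma^{-\gamma},H_l\}\le CV_l. \tag{15}
$$

Also $|a_{kl}-b_{kl}|\le C\iota\,b_{kl}$. By (13) and (15), we can fix $\iota=\iota(\gamma)$ so that

$$
\sum_{k\in U}\big(\sqrt{c_{lk}}-\sqrt{b_{kl}}\big)^2\le\sum_{k\in U}|c_{lk}-b_{kl}|\le\frac{V_l}{16}. \tag{16}
$$

We now use the classical ground-state substitution. Let $\phi\ge0$ be any function on $U$. Multiply the restricted form of (14) by $\phi_l^2$ and sum over $l\in U$. The inequality of arithmetic and geometric means removes $g$ from each unordered pair, leaving

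$$
\frac{15}{32}\sum_lV_l\phi_l^2\le\sum_l\phi_l^2+\sum_{\{k,l\}}\big(\sqrt{c_{lk}}\,\phi_l-\sqrt{c_{kl}}\,\phi_k\big)^2 .
$$

Each square on the right is at most

$$
3\Big[b_{kl}(\phi_k-\phi_l)^2+\big(\sqrt{c_{lk}}-\sqrt{b_{kl}}\big)^2\phi_l^2+\big(\sqrt{c_{kl}}-\sqrt{b_{kl}}\big)^2\phi_k^2\Big].
$$

Using (16), we obtain

$$
\frac14\sum_{l\in U}V_l\phi_l^2\le\sum_{l\in U}\phi_l^2+3\sum_{\{k,l\}\subset U}b_{kl}(\phi_k-\phi_l)^2. \tag{17}
$$

### D. End of the Proof

Tile the plane with unit squares, and assign each link of $U$ to the square containing its sender. Let $Q$ be a square with the largest sum of $V_l$, and call this sum $E$. Since $l_0$ is crowded, (13) gives

$$
E\ge V_{l_0}\ge c\,\sigma^{-\gamma}. \tag{18}
$$

Suppose a square holds $j\ge2$ links of $U$. The nearest-neighbor distances $\delta_l$ among their senders satisfy $\sum\delta_l^2\le C$, and $V_l\ge c\,\delta_l^{-\gamma}$ by (15). Jensen's inequality gives $E\ge c\,j^{1+\gamma/2}$. So every square holds at most $j_*=1+CE^{2/(\gamma+2)}$ links of $U$.

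Apply (17) with $\phi_l=\max\{0,1-\operatorname{dist}(u_l,Q)\}$. Only links in the nine squares around $Q$, and pairs containing such a link, contribute. For $0<t<1$, the terms on the right are bounded as follows.

- The sum $\sum\phi_l^2$ is at most $9j_*$.
- Pairs with $|u_k-u_l|\le t$ contribute at most $Ct^2E$, by (15).
- The remaining pairs contribute at most $Ct^{-\gamma}j_*^2$, since $\gamma>2$.

The left side is at least $E/4$. Choosing $t=t(\gamma)$ small gives

$$
E\le Cj_*^2\le C\big(1+E^{4/(\gamma+2)}\big).
$$

Since $4/(\gamma+2)<1$, we conclude that $E\le C$. By (18), $\sigma\ge c(\gamma)$, which proves Theorem 1. $\square$
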